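# Anisotropic Continuation as an Approximation Scheme for the Global Minimum of Random Molecular Energies with High-Dimensional, Long-Range Correlated Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that Gaussian continuation, combined with an arbitrary local minimization procedure, nearly attains the global minimum of a class of random partially separable functions. Each function is a positive definite quadratic plus a sum of independent Gaussian potentials of bounded total strength per variable. Each potential must be long-range correlated and have effective dimension at least $N_0(\varepsilon)$. The potentials may overlap in any pattern, and $N_0$ does not depend on the number $d$ of variables. From the law of the function we compute, in polynomial time, a bounded number of anisotropic Gaussian transformations. With probability at least $1-1/d$, every sequence of local minimizations of the transformed functions, started at the origin, ends within $\varepsilon d$ of the global minimum value. The result covers arbitrarily large molecules with such pair potentials, on any connected graph of bounded average degree, in a space of fixed but large dimension. For edge-transitive graphs with identically distributed potentials, the isotropic transformation suffices and the minimum energy is explicit.

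**Key words:** global/local minimization, continuation methods, Gaussian transformation, molecular conformation, random fields

**AMS subject classification:** 90C26, 60G15, 82D30, 92C40

## 1 Introduction

We ask when smoothing followed by local minimization finds the lowest energy of a molecule. The method convolves the energy with a wide Gaussian, minimizes locally, narrows the Gaussian, and repeats. It goes back to the diffusion equation method [17] and to packet annealing [19]. Wu [21] developed it as a general continuation approach, defined an anisotropic version, and showed how to transform partially separable functions term by term.

The theory in [21] shows that stationary points lie on smooth curves if the Hessians stay nonsingular. It leaves open whether the point reached at the end is any good. Later work applied the method to distance geometry [14], bounded its final value [13], and proved global convergence under the assumption that the minimizers of successive smoothings are close and locally strongly convex [8]. On a rugged energy, however, the curves can fold and split, and the local procedure may choose among many basins.

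We show that for a large class of random energies this choice does not matter. The main example is a molecule with atoms $x_1,\dots,x_n\in\mathbf R^N$ and a connected interaction graph with edge set $\mathcal E$:

$$f(x)=\sum_{ij\in\mathcal E}\Big(\tfrac12|x_i-x_j|^2+V_{ij}(x_i-x_j)\Big),\qquad \mathbb E\,(V_{ij}(y)-V_{ij}(y'))^2=2N\phi_{ij}\Big(\frac{|y-y'|^2}{2N}\Big). \tag{1}$$

The $V_{ij}$ are independent centered Gaussian fields that vanish at $0$. We require $(-\phi_{ij}'')^{-1/2}$ to be concave. This holds for all positive multiples of $\log(1+c)$ and of $(1+c)^\alpha-1$, $0<\alpha<1$. If the average degree is bounded and $N\ge N_0(\varepsilon)$, continuation reaches the global minimum to within $\varepsilon$ per variable, however large $n$ is.

Energies of this kind were analyzed by the replica method in [12, 5]. For one particle and for the elastic manifold, strong disorder makes the expected number of local minimizers exponential in $N$ [6, 3]. Ben Arous and Kivimae [4] proved a Parisi formula for the elastic manifold on a fixed torus as $N\to\infty$, and full replica symmetry breaking for a long-range polymer.

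The closest algorithmic results concern spherical spin glasses. Subag [20] reached the ground state by following the edge of the Hessian spectrum, under the spherical form of our concavity condition, and suggested considering Euclidean fields. Sellke [18] added an external field. Huang and Sellke [9] found the best energy attainable by Lipschitz algorithms for a fixed number of species. These works use specially designed algorithms, with the number of species fixed before the dimension grows. Here the local procedure is arbitrary, and the number of coupled terms is unbounded while $N$ stays fixed. We borrow the use of the spectral edge from [20], first-moment control of approximate critical points from [10], and the lower-bound method of Guerra [7].

Section 2 states the result. Section 3 bounds the energy reached by continuation, and Section 4 bounds the global minimum from below. Section 5 computes transformations for which the two bounds meet. Section 6 treats the isotropic case, and Section 7 discusses the limitations.

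## 2 The Approach

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

**Definition 1** *For $C\succeq0$, the transformation of $f$ is $f_C(x)=\mathbb E_g f(x+C^{1/2}g)$, where $g$ is standard Gaussian in $\mathbf R^d$.*

The isotropic and anisotropic transformations of [21] are the cases of scalar and diagonal $C$. We allow full matrices, as in [16].

**Definition 2** *A near-minimizer of $F$ is a point where $|\nabla F|\le d^{-14}$ and $\nabla^2F\succeq-I/d$. A schedule is a sequence $C^{(0)}\succeq\dots\succeq C^{(J)}=0$. A run is any sequence $x^{(0)},\dots,x^{(J)}$ such that $x^{(j)}$ is a near-minimizer of $f_{C^{(j)}}$ and*

$$f_{C^{(j)}}(x^{(j)})\le f_{C^{(j)}}(x^{(j-1)}),\qquad x^{(-1)}=0 .$$

Every exact local minimizer is a near-minimizer. The points of a run may be chosen by an adversary who knows $f$.

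Fix $\kappa\ge1$ and a finite set $\Phi$ of functions

$$\phi(c)=\int_0^\infty(1-e^{-sc})\,\nu(ds),\qquad 0<\int s^j\nu(ds)<\infty\quad(j\ge1),$$

where $\nu$ is a positive measure. Put $\sigma=(-\phi'')^{1/2}$. Both $\phi'$ and $\sigma$ decrease strictly to $0$.

**Assumption 1** *The function $f:\mathbf R^d\to\mathbf R$ is $f(x)=\frac12|x|^2+\sum_{e\in\mathcal E}V_e(x)$. The $V_e$ are finitely many independent centered Gaussian fields with $V_e(0)=0$ and*

$$\mathbb E\,(V_e(x+z)-V_e(x))^2=2w_e\,\phi_e(z^TB_ez/2),$$

*where $\phi_e\in\Phi$, $w_e>0$ and $0\ne B_e\succeq0$. For some $N\le d$,*

$$\operatorname{tr}B_e\le\kappa,\qquad \|B_e\|\le\kappa/N,\qquad \sum_e w_eB_e\preceq\kappa I,\qquad\sum_e w_e\le\kappa d. \tag{2}$$

**Assumption 2** *(Long-range correlation.) For every $\phi\in\Phi$, the function $\rho=1/\sigma$ is concave on $[0,\infty)$.*

**Theorem 1** *Let $\varepsilon>0$ and let Assumption 2 hold. There are $N_0$ and $J_0$, depending only on $\varepsilon,\kappa,\Phi$, with the following property. If $f$ satisfies Assumption 1 with $N\ge N_0$, there is a deterministic schedule with $J\le J_0$ such that, with probability at least $1-1/d$, every run satisfies*

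$$f(x^{(J)})\le\min f+\varepsilon d .$$

*The schedule is computed from $(w_e,B_e,\phi_e)$ in $O(|\mathcal E|d^2+d^3)$ operations. On the same event, a run can be found with polynomially many (in $d$) evaluations of the $f_{C^{(j)}}$ and their first two derivatives.*

Here an operation is an arithmetic operation or an evaluation of a fixed function of one variable. The implied constant depends on $\varepsilon,\kappa,\Phi$.

To apply the theorem to (1), fix $x_n=0$, so that $d=(n-1)N$. Let $\mathcal L$ be the graph Laplacian with row and column $n$ deleted, and use the coordinates $(\mathcal L^{1/2}\otimes I_N)x$. Let $a_e$ be $\mathcal L^{-1/2}$ times the signed incidence vector of edge $e$. Then

$$w_e=N,\qquad B_e=N^{-1}a_ea_e^T\otimes I_N,\qquad\sum_e w_eB_e=I,$$

and $\operatorname{tr}B_e=|a_e|^2\le1$ is the effective resistance of $e$. So (2) holds for **every connected graph with at most $\kappa(n-1)$ edges**.

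Assumption 1 also covers harmonically confined atoms in $\mathbf R^3$ with $k$-body potentials, if each atom belongs to at most $\kappa k$ terms. Take $N=3k$ and $w_e=1$, and let $NB_e$ be the projection onto the coordinates of the atoms in term $e$.

The proof starts from the heat equation

$$\frac{d}{dt}f_{C+tD}(x)=\tfrac12\operatorname{tr}\big(D\,\nabla^2f_{C+tD}(x)\big).$$

The energy at a minimizer therefore falls as the smoothing is removed, at a rate given by its curvature. A random Hessian has a widely spread spectrum, so it can be nonnegative only if its average curvature is large. Hence every local minimizer loses energy at a guaranteed rate. For a suitable schedule, these losses add up to the whole depth of the global minimum.

Assumption 1 is in force from now on. Constants $K$ depend only on $\kappa,\Phi$. Constants $K'$ may also depend on auxiliary parameters already fixed, but never on $d$, $N$ or the data $(w_e,B_e)$.

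We use Gaussian concentration, the Gaussian Poincaré inequality, and the Sudakov–Fernique inequality [1, Theorem 2.2.3]. The last says that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.

## 3 Continuation

This section does not use Assumption 2. For $\theta\in[0,1]^{\mathcal E}$ define

$$c_e(C)=\operatorname{tr}(B_eC),\qquad P(C)=\sum_e w_e\phi_e'(c_e(C))B_e,\qquad S^\theta_C[Y]=\sum_e\theta_ew_e\sigma_e^2(c_e(C))\operatorname{tr}(B_eY)B_e .$$

We write $S_C$ when $\theta\equiv1$.

The field $U=\sum V_e$ is smooth and has stationary increments, with spectral measure $\mu=\sum_ew_e\int\mathcal N(0,sB_e)\,\nu_e(ds)$. We have $f_C=\frac12|x|^2+\frac12\operatorname{tr}C+U_C$, and $U_C$ has spectral measure $e^{-\omega^TC\omega}\mu(d\omega)$. This factor turns $\mathcal N(0,sB_e)$ into $\pi_{e,s}\mathcal N(0,B_{e,s})$, where

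$$\pi_{e,s}=\det(I+2sB_eC)^{-1/2},\qquad B_{e,s}=sB_e^{1/2}\big(I+2sB_e^{1/2}CB_e^{1/2}\big)^{-1}B_e^{1/2}.$$

Throughout this section $\|C\|\le K'$. Then (2) gives

$$0\le\pi_{e,s}-e^{-sc_e(C)}\le K's^2/N,\qquad(1-K's/N)\,sB_e\preceq B_{e,s}\preceq sB_e. \tag{3}$$

At each point, the Hessian of $f_C$ is independent of the gradient. By Wick's formula it has the law of

$$H=I+G+X,\qquad X=\sum_eX_e,$$

where $G$ and the $X_e$ are independent centered symmetric Gaussian matrices. For symmetric $Y$,

$$\operatorname{Var}\operatorname{tr}(GY)=\sum_ew_e\!\int\!\pi_{e,s}\big(\operatorname{tr}B_{e,s}Y\big)^2\nu_e(ds),\qquad\operatorname{Var}\operatorname{tr}(X_eY)=2w_e\!\int\!\pi_{e,s}\operatorname{tr}(B_{e,s}YB_{e,s}Y)\,\nu_e(ds).$$

Since $(\operatorname{tr}BY)^2\le\operatorname{tr}B\,\operatorname{tr}(BY^2)$ for $B\succeq0$, condition (2) gives

$$\operatorname{Var}\operatorname{tr}(GY)\le K\|Y\|_F^2,\qquad\operatorname{Var}\operatorname{tr}(XY)\le K\|Y\|_F^2/N. \tag{4}$$

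Given $\theta$, split $X=X^\theta+X'$ into independent Gaussian parts, where $X^\theta$ has the law of $\sum\sqrt{\theta_e}X_e$. Write $X^\theta=\sum g_iA_i$ with independent standard Gaussians $g_i$. By (4), the map $g\mapsto X^\theta$ is $KN^{-1/2}$-Lipschitz in the Frobenius norm. Put

$$\mathcal S[Y]=\sum_i A_iYA_i .$$

For symmetric $Y$ this equals $\sum_e\theta_ew_e\int\pi_{e,s}\big(\operatorname{tr}(B_{e,s}Y)B_{e,s}+B_{e,s}YB_{e,s}\big)\nu_e(ds)$. By (3), for $Y\succeq0$,

$$\|\mathcal S[Y]-S^\theta_C[Y]\|\le K'\|Y\|/N,\qquad|\operatorname{Var}\operatorname{tr}H-\operatorname{tr}S_C[I]|\le K'd/N. \tag{5}$$

The first lemma reduces statements about all near-minimizers to statements about $H$.

**Lemma 1** *Let $D\succeq0$, $a\in\mathbf R$, and let $d$ be large. The probability that $f_C$ has a near-minimizer $x$ with $|x|\le d/2$ and $\operatorname{tr}(D\nabla^2f_C(x))\le a$ is at most*

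$$K/d^2+3\,\mathbb E\big[\det(H+3I/d);\ H\succeq-2I/d,\ \operatorname{tr}(DH)\le a+\|D\|\big]. \tag{6}$$

**Proof:** We have $\int(|\omega|^6+|\omega|^8)\,d\mu\le Kd$. By Sudakov–Fernique, each third partial derivative of $U_C$ has expected absolute supremum at most $Kd^2$ on $\{|x|\le d\}$. So the Hessian is $d^7$-Lipschitz there, except with probability $K/d^2$.

Let $p$ be the density of $\mathcal N(0,\varrho^2I)$, where $\varrho=d^{-12}$. Let $F(H)$ be the quantity inside the expectation in (6), and set

$$\mathcal I=\int p(\nabla f_C(y))\,F(\nabla^2f_C(y))\,dy .$$

The law of $\nabla U_C(y)$ does not depend on $y$, so $\int\mathbb E\,p(y+\nabla U_C(y))\,dy=1$. Hence $\mathbb E\mathcal I=\mathbb EF(H)$.

Suppose that the Lipschitz bound holds and that $x$ is as in the statement. Put $H_0=\nabla^2f_C(x)$ and $H_1=H_0+2I/d$, and consider $y=x+H_1^{-1}u$ with $|u|\le2\varrho\sqrt d$. Then

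$$\|\nabla^2f_C(y)-H_0\|\le1/d,\qquad|\nabla f_C(y)-H_0H_1^{-1}u|\le\varrho/d .$$

Since $\|H_0H_1^{-1}\|\le1$, we get $p(\nabla f_C(y))\ge e^{-1/2}p(u)$. Also $F(\nabla^2f_C(y))\ge\det H_1$. Thus $\mathcal I\ge\frac34e^{-1/2}>\frac13$, and Markov's inequality completes the proof. $\square$

By (4), $\mathbb EF(H)^2\le\mathbb Ee^{2(\operatorname{tr}H-d+3)}\le e^{K_0d}$ for some $K_0=K_0(\kappa,\Phi)$. Call an event *rare* if its probability is at most $K'e^{-(K_0+2)d}$. By Cauchy–Schwarz, a rare event contributes at most $K'e^{-d}$ to (6).

**Lemma 2** *Let $T$ be a real symmetric matrix function of $X^\theta$ that satisfies $\|T\|\le K'$ and is $K'$-Lipschitz in the Frobenius norm. Let $W$ be deterministic and symmetric, with $\|\mathbb ET-W\|\le K'/N$. For fixed $\varepsilon>0$ and large $N$, outside a rare event,*

$$|\operatorname{tr}(TH)-\operatorname{tr}(WH)-\operatorname{tr}(TX^\theta)|\le\varepsilon d .$$

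**Proof:** The difference equals

$$\operatorname{tr}(T-W)+\operatorname{tr}(TX')-\operatorname{tr}(WX)+\operatorname{tr}((\mathbb ET-W)G)+\operatorname{tr}((T-\mathbb ET)G).$$

Each of the first four terms has mean at most $K'd/N$ in absolute value, and sub-Gaussian tails with variance proxy $K'd/N$.

For the last term, let $|Y|_G^2=\operatorname{Var}\operatorname{tr}(GY)$. The Poincaré inequality, applied to each $\operatorname{tr}(B_{e,s}T)$, gives

$$\mathbb E|T-\mathbb ET|_G^2\le\frac{K'}N\sum_ew_e\|B_e\|_F^2\le K'd/N^2 .$$

By (4), $|T-\mathbb ET|_G$ is $K'N^{-1/2}$-Lipschitz in $g$. So it is at most $N^{-1/4}\sqrt d$, except with probability $e^{-\sqrt Nd/K'}$. When this bound holds, the last term is, given $X^\theta$, centered Gaussian with variance at most $d/\sqrt N$. $\square$

We construct the matrices $T$ from a free model. Let $l_i$ be the creation operators on full Fock space, so that $l_i^*l_j=\delta_{ij}$, and let $\tau$ be the vacuum state. Put $\Lambda=\sum A_i\otimes l_i$ and $X_{\rm free}=\Lambda+\Lambda^*$. Theorem 2.8 of [2] states that, if $\operatorname{Im}M\preceq-\eta I$ with $\eta>0$, then

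$$\big\|\mathbb E(M+X^\theta)^{-1}-(\mathrm{id}\otimes\tau)(M+X_{\rm free})^{-1}\big\|\le\eta^{-5}\,\|\mathcal S[I]\|\sup_{\|Y\|_F\le1}\mathbb E|\operatorname{tr}X^\theta Y|^2 . \tag{7}$$

The right side is at most $K\eta^{-5}/N$. Now let $M$ be real symmetric and $h\in C_c^\infty(\mathbf R)$. The Helffer–Sjöstrand formula, with an almost analytic extension of order five, turns (7) into

$$\big\|\mathbb E\,h(M+X^\theta)-(\mathrm{id}\otimes\tau)\,h(M+X_{\rm free})\big\|\le K_h/N. \tag{8}$$

The next lemma uses the factorization behind Lehner's norm formula [11].

**Lemma 3** *Let $Z_0,W$ be real symmetric with spectra in $[1/K',K']$, and suppose $Z_0\mathcal S[W]Z_0\preceq W-I/K'$. There is $r_0>0$, depending only on $K$ and $K'$, such that the following holds for complex $Z$ with $\|Z-Z_0\|\le r_0$. If $M_Z=Z^{-1}+\mathcal S[Z]$, then*

$$\|(M_Z+X_{\rm free})^{-1}\|\le1/r_0,\qquad(\mathrm{id}\otimes\tau)(M_Z+X_{\rm free})^{-1}=Z .$$

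*Moreover, $M_{Z_0}+X_{\rm free}$ is positive.*

**Proof:** Since $\Lambda^*Y\Lambda=\mathcal S[Y]$,

$$M_Z+X_{\rm free}=(1+\Lambda^*Z)\,Z^{-1}(1+Z\Lambda).$$

This is positive for $Z=Z_0$. The hypothesis gives $\|W^{1/2}\Lambda Z_0W^{-1/2}\|^2\le1-K'^{-2}$. So $1+\Lambda Z$ has a uniformly bounded inverse for $Z$ near $Z_0$. The same follows for $1+Z\Lambda$ by similarity, and for $1+\Lambda^*Z$ by taking adjoints. Finally, $\Lambda^*$ annihilates the vacuum, so the vacuum expectation of $(1+Z\Lambda)^{-1}Z(1+\Lambda^*Z)^{-1}$ is $Z$. $\square$

We now bound the curvature at near-minimizers. Lemma 4 will be used while the transformed function is rugged, and Lemma 5 while it is heavily smoothed.

**Lemma 4** *Fix $b\ge1$ and $\varepsilon>0$. Let $0\preceq D\preceq bI$, $I/b\preceq Z_0\preceq bI$ and $Q=S^\theta_C[D]$, and suppose $Z_0QZ_0\preceq D$. For large $N$, with probability at least $1-K'/d^2$, all near-minimizers of $f_C$ with $|x|\le d/2$ satisfy*

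$$\operatorname{tr}(D\nabla^2f_C(x))\ge2\operatorname{tr}(Z_0Q)-\varepsilon d .$$

**Proof:** Choose $a>0$ so small that $\{a\operatorname{tr}H>\varepsilon d/4\}$ is rare, and put $W=D+aI$. Decrease $\theta$ so that $Q=S_C^\theta[W]$. By (5), $Z_0\mathcal S[W]Z_0\preceq W-aI/2$ for large $N$, so Lemma 3 applies.

Take $Z=Z_0+i\eta W$ with a small fixed $\eta>0$. Then

$$\operatorname{Im}M_Z=-\eta\big(Z_0^{-1}WZ_0^{-1}-\mathcal S[W]\big)+O(\eta^2)\preceq-\frac{\eta a}{4b^2}I .$$

Let $R=(M_Z+X^\theta)^{-1}$ and $T=\eta^{-1}\operatorname{Im}R$. The matrix $T$ is real, positive semidefinite, bounded and Lipschitz. By (7) and Lemma 3, $\|\mathbb ET-W\|\le K'/N$.

The variable $\operatorname{tr}(TX^\theta)=-\eta^{-1}\operatorname{Im}\operatorname{tr}(RM_Z)$ has variance proxy $K'd/N$. Its mean is within $K'd/N$ of

$$-\eta^{-1}\operatorname{Im}\operatorname{tr}(Z\mathcal S[Z])=-2\operatorname{tr}(Z_0\mathcal S[W]).$$

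By Lemma 2 and (5), outside a rare event,

$$\operatorname{tr}(TH)\le\operatorname{tr}(DH)-2\operatorname{tr}(Z_0Q)+\varepsilon d/2 .$$

If $H\succeq-2I/d$, the left side is at least $-K'$. Now apply Lemma 1. $\square$

**Lemma 5** *Fix $b\ge1$ and $\beta>0$. Suppose that for some $\theta$ and some $I\preceq W\preceq bI$,*

$$S_C^\theta[W]\preceq W-I,\qquad\operatorname{tr}\big(S_C[I]-S_C^\theta[I]\big)\le\beta d. \tag{9}$$

*For large $N$, with probability at least $1-K'/d^2$, all near-minimizers of $f_C$ with $|x|\le d/2$ satisfy*

$$\operatorname{tr}\nabla^2f_C(x)\ge d+\operatorname{tr}S_C[I]-K\sqrt\beta\,d .$$

**Proof:** Apply Lemma 3 with $Z_0=I$, and put $M=I+\mathcal S[I]$. The spectrum of $M+X_{\rm free}$ lies in $[r_0,K]$.

The lemma also applies with $A_i$ replaced by $tA_i$, $0<t\le1$. So $R_t=(I+t^2\mathcal S[I]+tX_{\rm free})^{-1}$ has vacuum expectation $I$. It follows that $(\operatorname{tr}\otimes\tau)(R_tX_{\rm free})=-t\operatorname{tr}\mathcal S[I]$, and

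$$(\operatorname{tr}\otimes\tau)\log(M+X_{\rm free})=\int_0^1(\operatorname{tr}\otimes\tau)\big(R_t(2t\mathcal S[I]+X_{\rm free})\big)\,dt=\tfrac12\operatorname{tr}\mathcal S[I].$$

Let $h>0$ be smooth, equal to $1/\lambda$ on $[r_0,K]$ and to $1$ outside a compact set. Put $T=h(M+X^\theta)$. Applying (8) to $h-1$, $\lambda(h-1)$ and $\log h$ gives

$$\|\mathbb ET-I\|\le K'/N,\qquad\Big|\mathbb E\big[\operatorname{tr}(TX^\theta)-\log\det T\big]+\tfrac12\operatorname{tr}\mathcal S[I]\Big|\le K'd/N .$$

A Lipschitz scalar function acts on symmetric matrices as a Lipschitz map in the Frobenius norm. So Lemma 2 applies to $T$, and the variable in square brackets has variance proxy $K'd/N$.

Let $\zeta=\operatorname{tr}H-d$ and $v=\operatorname{Var}\zeta\le Kd$. For $A\succ0$ we have $\log\det A\le\operatorname{tr}(TA)-\log\det T-d$. Combine this with Lemma 2, (5) and (9). Outside a rare event, $H\succeq-2I/d$ then implies

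$$\log\det(H+3I/d)\le\zeta-v/2+2\beta d .$$

For $a>0$,

$$\mathbb E[e^{\zeta-v/2};\ \zeta\le v-ad]=\mathbb P(\zeta\le-ad)\le e^{-a^2d/K}.$$

Take $a^2=3K\beta$, and apply Lemma 1 and (5). $\square$

**Lemma 6** *There is $R_0=R_0(\kappa,\Phi)$ such that each of the following holds with probability at least $1-Ke^{-d}$.*

*(a) $f_C(x)\ge f_C(0)+|x|^2/4$ for all $|x|\ge R_0\sqrt d$.*

*(b) Given $R\ge1$, $h>0$ and $D$ with $0\preceq hD\preceq C$, all $|x|\le R\sqrt d$ satisfy*

$$\big|f_{C-hD}(x)-f_C(x)+\tfrac h2\operatorname{tr}(D\nabla^2f_C(x))\big|\le Kh^2\|D\|^2Rd .$$

**Proof:** The increments of $U_C$ have variance at most $K|x-y|^2$. So $\sup_{|x|\le r}|U_C(x)-U_C(0)|$ has mean at most $Kr\sqrt d$. For $r\ge R_0\sqrt d$ it exceeds $r^2/16$ with probability at most $e^{-r^2/K}$. Summing over dyadic $r$ proves (a).

The expression in (b) is a stationary centered Gaussian field. Its Fourier multiplier is $e^{-\omega^TC\omega/2}(e^a-1-a)$ with $a=h\omega^TD\omega/2$, and this is at most $a^2/2$. By (2), its variance is at most $Kh^4\|D\|^4d$, and its increments have variance at most $Kh^4\|D\|^4|x-y|^2$. Sudakov–Fernique and concentration give (b). $\square$

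**Definition 3** *A $\beta$-plan of size $b$ consists of matrices $0=C_0\preceq\dots\preceq C_\ell\preceq bI$ with $\ell\le b$, such that (9) holds at $C_\ell$ for some $\theta$ and some $I\preceq W\preceq bI$, together with matrices $Z_k,Q_k$ satisfying*

$$I/b\preceq Z_k\preceq bI,\qquad Q_k=S^{\theta^k}_{C_k}[D_k],\qquad Z_kQ_kZ_k\preceq D_k .$$

*Here $D_k=C_k-C_{k-1}$ and $\theta^k\in[0,1]^{\mathcal E}$. The value of the plan is*

$$\mathcal V=\tfrac12\operatorname{tr}P(C_\ell)-\tfrac12\operatorname{tr}C_\ell+\sum_{k=1}^\ell\operatorname{tr}(Z_kQ_k).$$

**Theorem 2** *Given $\varepsilon>0$, choose in order a large $t_0$, a small $\beta$, and any $b$. From a $\beta$-plan of size $b$, form a schedule by cutting each segment of the polygon*

$$C_\ell+t_0I,\ C_\ell,\ C_{\ell-1},\ \dots,\ C_0$$

*into a sufficiently large fixed number of equal parts. For large $N$, with probability at least $1-K'/d^2$, every run satisfies $f(x^{(J)})\le-\mathcal V+\varepsilon d$. Each threshold depends only on $\kappa,\Phi,\varepsilon$ and the earlier choices.*

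**Proof:** Take $\varepsilon\le1$. Since $\operatorname{Var}U_C(0)\le K'd$, we may assume that $|U_C(0)|\le\varepsilon d/8$, and that Lemma 6 holds, at all matrices of the schedule. In particular, the starting value is at most $\frac12(\operatorname{tr}C_\ell+t_0d)+\varepsilon d/8$.

Put $R^2=\max(R_0^2,\,2(b+t_0)+12)$. Consider a segment with increment $D$, cut into $1/h$ parts. While the iterates lie in $|x|\le R\sqrt d$, Lemma 6(b) shows that one step changes the current value by at most

$$-\tfrac h2\operatorname{tr}(D\nabla^2f_C(x))+Kh^2\|D\|^2Rd. \tag{10}$$

For fine subdivisions, the second terms sum to at most $\varepsilon d/8$. The first terms are at most $h\|D\|/2$, so their partial sums are at most $K'$. The value therefore stays below $(\frac12(b+t_0)+2)d$. By Lemma 6(a) and induction, all iterates lie in the ball.

On the first segment (9) continues to hold, because the $\sigma_e$ decrease. Also

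$$\operatorname{tr}S_{C_\ell+tI}[I]=-\frac d{dt}\operatorname{tr}P(C_\ell+tI),$$

and this function of $t$ is monotone and at most $Kd$. By Lemma 5, the first terms of (10) on this segment sum to at most

$$-\tfrac12\big(t_0d+\operatorname{tr}P(C_\ell)-\operatorname{tr}P(C_\ell+t_0I)\big)+K(\sqrt\beta+h)t_0d .$$

Since $c\phi'(c)\le\phi(c)$, we have $\operatorname{tr}P(C_\ell+t_0I)\le\kappa d\max_\Phi\phi(\kappa t_0)/t_0$. This is at most $\varepsilon d/8$ for large $t_0$. The last term is at most $\varepsilon d/8$ for small $\beta$ and $h$.

Between $C_k$ and $C_{k-1}$ we have $C\preceq C_k$, so $Q_k=S_C^\theta[D_k]$ for some $\theta$. By Lemma 4, the first terms of (10) on this segment sum to at most $-\operatorname{tr}(Z_kQ_k)+\varepsilon d/(8b)$. Adding the contributions proves the theorem. $\square$

## 4 The Global Minimum

Fix $m_1>\dots>m_\ell>0$. For each $e$ choose numbers $0=c_e^0\le c_e^1\le\dots\le c_e^\ell$, which need not come from matrices. With $\psi_e(c)=\phi_e(c)-c\phi_e'(c)$, put

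$$\Pi_k=\sum_ew_e\phi_e'(c_e^k)B_e,\qquad P_k=\Pi_{k-1}-\Pi_k\succeq0,\qquad\Psi_k=\sum_ew_e\big(\psi_e(c_e^k)-\psi_e(c_e^{k-1})\big).$$

Define $L_\ell=I$, $L_{k-1}=L_k+m_kP_k$, and

$$2\mathcal P(c)=\operatorname{tr}\Pi_\ell+\sum_{k=1}^\ell\frac1{m_k}\log\frac{\det L_{k-1}}{\det L_k}+\sum_{k=1}^\ell m_k\Psi_k. \tag{11}$$

This is a zero-temperature functional of Mézard–Parisi type [12]. The following proof adapts the bound of [7]. It needs neither Assumption 2 nor large $N$.

**Theorem 3** *For fixed $\varepsilon>0$, we have $\min f\ge-\mathcal P(c)-\varepsilon d$ with probability at least $1-K'e^{-d/K'}$. This remains true if $\mathcal P$ is formed with $\phi_e+\eta\phi_0$ in place of $\phi_e$, where $0\le\eta\le1$ and $\phi_0(c)=\sqrt{1+c}-1$.*

**Proof:** By symmetry and Lemma 6(a), it suffices to bound the maximum of $U(x)-|x|^2/2$ over $|x|\le R_0\sqrt d$. Cover this ball by at most $(Kd)^\ell$ cells, on each of which $j_k\le x^TP_kx\le j_k+1$ for fixed integers $j_1,\dots,j_\ell$. The maximum over a cell has variance proxy $Kd$. So it is enough to show that its mean $\mathcal M$ is at most $\mathcal P+\frac12\sum m_k$.

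Take a tree whose root has children at level $\ell$ and whose leaves are at level 1. Label each family of siblings at level $k$ by an independent Poisson process of intensity $m_ke^{-m_ku}du$. Let $\xi_\alpha$ be the sum of the labels on the path to the leaf $\alpha$.

For such a process $(u_i)$ and independent identically distributed marks $Y_i$, the variable $\max(u_i+Y_i)$ has the law of $\max u_i+m_k^{-1}\log\mathbb Ee^{m_kY}$. Also, $\max u_i$ has exponential moments of every positive order below $m_k$. Attach independent copies of a random vector $z_k$ to the vertices of level $k$, and let

$$F_k(z)=m_k^{-1}\log\mathbb Ee^{m_kF_{k-1}(z+z_k)} .$$

When these functions are finite, induction on the levels gives

$$\mathbb E\max_\alpha\Big[\xi_\alpha+F_0\Big(z+\sum_kz_{\alpha,k}\Big)\Big]=F_\ell(z)+\mathbb E\max_\alpha\xi_\alpha. \tag{12}$$

Let $a_k=j_k-\Psi_k=a_k^+-a_k^-$. Attach to each vertex of level $k$ independent variables $z_k\sim\mathcal N(0,P_k)$ and $g_k\sim\mathcal N(0,1)$. Let $z\sim\mathcal N(0,\Pi_\ell)$ be independent of these. For $x$ in the cell, compare

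$$Y(x,\alpha)=U(x)+\sum_k\sqrt{a_k^+}\,g_{\alpha,k},\qquad Y'(x,\alpha)=\Big(z+\sum_kz_{\alpha,k}\Big)^Tx+\sum_k\sqrt{a_k^-}\,g_{\alpha,k}.$$

Suppose the paths to $\alpha$ and $\alpha'$ differ exactly at levels $1,\dots,k$, where $k=0$ is allowed. By concavity, $\phi_e(t)\le\psi_e(c_e^k)+t\phi_e'(c_e^k)$. This inequality persists if its right side is formed with $\phi_e+\eta\phi_0$. Hence the increment of $Y$ between $(x,\alpha)$ and $(x',\alpha')$ has variance at most

$$(x-x')^T\Pi_k(x-x')+2\sum_{i\le k}(\Psi_i+a_i^+).$$

The corresponding increment of $Y'$ has variance at least

$$(x-x')^T\Pi_k(x-x')+2\sum_{i\le k}(j_i+a_i^-),$$

which is the same number. Apply Sudakov–Fernique conditionally on $\xi$, with mean function $\xi_\alpha-|x|^2/2$.

On the cell, $-|x|^2\le-x^TL_0x+\sum m_k(j_k+1)$. The unrestricted maximum of $z^Tx-\frac12x^TL_0x$ is $\frac12z^TL_0^{-1}z$. Gaussian integration gives

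$$\frac1{m_k}\log\mathbb E\exp\Big(\frac{m_k}2(z+z_k)^TL_{k-1}^{-1}(z+z_k)\Big)=\frac12z^TL_k^{-1}z+\frac1{2m_k}\log\frac{\det L_{k-1}}{\det L_k}.$$

Use (12) on both sides of the comparison and cancel $\mathbb E\max\xi_\alpha$. We obtain

$$2\mathcal M+\sum_k m_ka_k^+\le\operatorname{tr}\Pi_\ell+\sum_k\frac1{m_k}\log\frac{\det L_{k-1}}{\det L_k}+\sum_k m_k(a_k^-+j_k+1).$$

This is $2\mathcal M\le2\mathcal P+\sum m_k$. $\square$

## 5 Numerical Applicability

We now show that a bounded number of descent steps on $\mathcal P$ produce a plan whose value matches $\mathcal P$. This is where Assumption 2 is needed.

**Theorem 4** *Let Assumption 2 hold and let $\varepsilon,\beta>0$. There are $b$, $\eta$ and $(m_k)$, depending only on $\varepsilon,\beta,\kappa,\Phi$, with the following property. In $O(|\mathcal E|d^2+d^3)$ operations one can compute numbers $(c_e^k)$ and a $\beta$-plan of size $b$ such that*

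$$\mathcal P(c)\le\mathcal V+\varepsilon d,$$

*where $\mathcal P$ is formed with $\phi_e+\eta\phi_0$.*

**Proof:** *Step 1: Reduction to strict concavity.* Adding $\eta\phi_0$ replaces $\rho$ by $(\rho^{-2}+\eta\rho_0^{-2})^{-1/2}$. This expression is concave and strictly increasing in $(\rho,\rho_0)$, and $\rho_0=2(1+c)^{3/4}$ is strictly concave. So the new $\rho$ is strictly concave.

A plan for the perturbed functions gives a plan for the original ones, with the same $C_k$, $Z_k$, $W$ and weights $\theta$. Below we will have $Z_k\preceq I$. Since $\sum_k\sigma_0^2(c_e(C_k))\,c_e(D_k)\le\phi_0'(0)$, the value drops by at most $K\eta d$. We may therefore fix a small $\eta$ and assume that every $\rho_e$ is strictly concave.

*Step 2: Derivatives of $\mathcal P$.* We will choose in order a large integer $m$, a small $\delta$ with $1/\delta$ an integer, and a small $\gamma$. In this proof $K'$ may depend on $m,\delta,\beta$ but not on $\gamma$. We write $o(d)$ for any quantity bounded in absolute value by $K'\gamma d$.

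Take $\ell=m/\delta$ and $m_k=(\ell+1-k)\delta$. Given $c$, define

$$\chi_k=L_k^{-1},\qquad D_k=\frac{\chi_k-\chi_{k-1}}{m_k}=\chi_{k-1}P_k\chi_k,\qquad C_k=\sum_{j\le k}D_j,\qquad\hat c_e^k=\operatorname{tr}(B_eC_k).$$

Then $I/(1+Km)\preceq\chi_0\preceq\dots\preceq\chi_\ell=I$, and

$$D_k-\chi_{k-1}P_k\chi_{k-1}=m_k\chi_{k-1}P_k\chi_kP_k\chi_{k-1}\succeq0. \tag{13}$$

We also have

$$C_1\preceq I/m,\qquad\operatorname{tr}C_\ell\le Kd,\qquad\|C_\ell\|\le\min(\delta^{-1},K\delta^{-1/2}). \tag{14}$$

For the last bound, the levels with $m_k\ge\sqrt\delta$ contribute at most $\delta^{-1/2}$ by telescoping. There are at most $\delta^{-1/2}$ other levels, and each contributes at most $\|P_k\|\le K$.

Use the variables $u_e^k=\phi_e'(c_e^k)$, in which the ordering constraints are linear. The last sum in (11) equals $\delta\sum_{e,k}w_e\psi_e(c_e^k)$, and $d\psi/du=-c$.

Vary only $u^k$, in a direction $y$, and put $Y=\sum w_ey_eB_e$. Then $L_j$ has derivative $-\delta Y$ for $j<k$, derivative $(m_k-\delta)Y$ for $j=k$, and derivative $0$ for $j>k$. Differentiating (11) twice gives

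$$2\mathcal P'=\delta\sum_ew_ey_e(\hat c_e^k-c_e^k), \tag{15}$$

$$\frac2\delta\,\mathcal P''=\sum_ew_ey_e^2\rho_e^2(c_e^k)-\operatorname{tr}(\chi_kY\chi_kY)+\delta\sum_{j\le k}\operatorname{tr}\big(D_jY(\chi_j+\chi_{j-1})Y\big).$$

The last term is at most $2\delta\|C_\ell\|\operatorname{tr}Y^2$. By (2) and Cauchy–Schwarz, $\operatorname{tr}Y^2\le\kappa^2\sum w_ey_e^2$. So, by (14), the inequality $\mathcal P''\ge-K'\gamma d$ implies

$$\operatorname{tr}(\chi_kY\chi_kY)\le(1+K\sqrt\delta)\sum_ew_ey_e^2\rho_e^2(c_e^k)+o(d). \tag{16}$$

*Step 3: Descent.* Start at $c=0$, and keep all $c_e^k\le\kappa/\delta$. By (14) we always have $\hat c_e^k\le\kappa/\delta$. So, by (15), truncating $c$ at $\kappa/\delta$ does not increase $\mathcal P$.

Put $\hat u=\phi'(\hat c)$, $p_e^k=u_e^{k-1}-u_e^k$ and $r_e^k=(\sigma_e(c_e^k)/\sigma_e(c_e^{k-1}))^{1/2}$. At the current point, try each of the following moves separately.

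1. Add $\gamma^5(\hat u-u)$ to $u$.
2. For a level $k\ge2$, add $\gamma\,p_e^kr_e^k$ to each $u_e^k$.
3. For a level $k\ge2$, subtract $\gamma\,p_e^k/r_e^k$ from each $u_e^{k-1}$.
4. Subtract $\gamma\,\sigma_e^2(\hat c_e^\ell)v_e$ from each $u_e^\ell$, and truncate. The bounded vector $v\ge0$ is defined in Step 4.

For small $\gamma$, all moves preserve the ordering constraints. Accept a move if it lowers $\mathcal P$ by at least $\gamma^{10}d$, and stop when none does.

Since $0\le\mathcal P\le K'd$, at most $K'\gamma^{-10}$ moves are accepted. This gives the operation count. Along the above directions, the derivatives of $\mathcal P$ up to order three are bounded by $K'd$, because of (2) and $L_k\succeq I$.

Consider the final point. The rejection of move 1 and (15) give $\sum w_e(c_e^k-\hat c_e^k)^2\le K'\gamma^5d$. Hence

$$\sum_{e,k}w_e|c_e^k-\hat c_e^k|\le K'\gamma^{5/2}d. \tag{17}$$

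By (15), (17) and Taylor's formula, the rejection of the other moves gives $\mathcal P''\ge-K'\gamma d$ in their directions. Thus (16) holds in those directions.

*Step 4: The condition at $C_\ell$.* Let $\beta_1$ be a small constant multiple of $\min(\beta,1)$. Put $s_e=w_e\sigma_e^2(\hat c_e^\ell)$ and $Y(v)=\sum s_ev_eB_e$, and define

$$v_e^+=\min\big\{\beta_1^{-2},\ (1-2\beta_1)\operatorname{tr}\big(B_e(I+Y(v))\big)\big\}.$$

The map $v\mapsto v^+$ is monotone, so its iterates from $v\equiv\beta_1^{-2}$ decrease. Within $\lceil1/\gamma\rceil$ iterations we find $v$ with $v^+\le v$ and $\sum w_e(v_e-v_e^+)=o(d)$. This is the vector used in move 4.

Write $Y=Y(v)$ and $\Omega=\sum s_ev_e^2$. For small $\delta$, inequality (16) with $k=\ell$, together with (17), gives $\operatorname{tr}Y^2\le(1+\beta_1)\Omega+o(d)$. Therefore

$$\Omega\le(1-2\beta_1)(\operatorname{tr}Y+\operatorname{tr}Y^2)+o(d)\le K\sqrt{d\,\Omega}+(1-\beta_1)\Omega+o(d).$$

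It follows that $\Omega\le Kd/\beta_1^2$.

Take $W=I+Y$ and $\theta_e=v_e^+/\operatorname{tr}(B_eW)$. Then $S^\theta_{C_\ell}[W]=Y(v^+)\preceq W-I$. We have $\theta_e=1-2\beta_1$ unless $v_e=\beta_1^{-2}$, and the sum of $s_e$ over these exceptional terms is at most $\beta_1^4\Omega\le K\beta_1^2d$. So $\operatorname{tr}(S_{C_\ell}[I]-S^\theta_{C_\ell}[I])\le K\beta_1d$, and (9) holds.

*Step 5: Consecutive levels are close.* Put $g_e^k=c_e^k-c_e^{k-1}$ and $\Gamma_k=\sum_ew_ep_e^kg_e^k$. By (14) and (17), for small $\gamma$,

$$\Gamma_k=\operatorname{tr}(P_k\chi_{k-1}P_k\chi_k)+o(d),\qquad\sum_ew_ec_e^\ell\le Kd,\qquad\sum_k\Gamma_k\le Kd,\qquad\Gamma_1\le Kd/m^2 .$$

Fix $k\ge2$ and drop this index from $p,r,g$. The trace $\operatorname{tr}(B_e\chi_{k-1}B_{e'}\chi_k)$ is the Frobenius inner product of $B_e^{1/2}\chi_{k-1}B_{e'}^{1/2}$ and $B_e^{1/2}\chi_kB_{e'}^{1/2}$. Hence

$$2\operatorname{tr}(B_e\chi_{k-1}B_{e'}\chi_k)\le r_er_{e'}\operatorname{tr}(B_e\chi_kB_{e'}\chi_k)+\frac{\operatorname{tr}(B_e\chi_{k-1}B_{e'}\chi_{k-1})}{r_er_{e'}} .$$

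Multiply by $w_ep_ew_{e'}p_{e'}$, sum, and apply (16) for moves 2 and 3. The matrices drop out, and we obtain

$$\Gamma_k\le(1+K\sqrt\delta)\sum_ew_ep_eg_e\,\vartheta_e(c_e^{k-1},c_e^k)+o(d),\qquad\vartheta(a,c)=\frac{\rho(a)\rho(c)}{c-a}\int_a^c\rho^{-2}, \tag{18}$$

with $\vartheta(a,a)=1$.

The function $c\mapsto\rho(a)\rho(c)\int_a^c\rho^{-2}$ vanishes at $a$, has slope $1$ there, and has second derivative $\rho(a)\rho''(c)\int_a^c\rho^{-2}$. It is thus strictly concave for $c\ge a$. So $\vartheta(a,c)<1$ for $c>a$, and $\vartheta$ decreases in $c$. By compactness, for each $\alpha>0$ there is $\alpha'>0$ such that $\vartheta\le1-\alpha'$ whenever $a\le1/\alpha$ and $c-a\ge\alpha$.

Summing (18) gives

$$\sum_{k\ge2}\sum_ew_ep_e^kg_e^k\big(1-\vartheta_e(c_e^{k-1},c_e^k)\big)\le K\sqrt\delta\,d+o(d).$$

Separate the terms of $\sum_{k\ge2}\Gamma_k$ into those with $g_e^k<\alpha$, those with $c_e^{k-1}>1/\alpha$, and the rest. This yields

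$$\sum_{k\ge2}\Gamma_k\le K\Big(\alpha+\max_\Phi\phi'(1/\alpha)\Big)d+\frac{K\sqrt\delta\,d+o(d)}{\alpha'} .$$

Choosing $\alpha$, $\delta$ and $\gamma$ small, in this order, we get

$$\sum_{k\ge1}\Gamma_k\le Kd/m^2. \tag{19}$$

*Step 6: The two values agree.* Set $Z_k=\chi_{k-1}$ and $Q_k=\sum w_eq_e^kB_e$, where

$$q_e^k=\min\{p_e^k,\ \sigma_e^2(\hat c_e^k)(\hat c_e^k-\hat c_e^{k-1})\}.$$

Since $Q_k\preceq P_k$, inequality (13) and Step 4 show that we have a $\beta$-plan of bounded size.

The function $\sigma^2$ is log-convex and decreasing, so $|(\sigma^2)'|\le K\sigma^2$. Hence $0\le p_e^k-\sigma_e^2(c_e^k)g_e^k\le Kp_e^kg_e^k$. With (17), this gives $\operatorname{tr}(P_k-Q_k)\le K\Gamma_k+o(d)$. Therefore

$$\operatorname{tr}(\chi_kP_k)=\operatorname{tr}(\chi_{k-1}P_k)+m_k\operatorname{tr}(D_kP_k)\le\operatorname{tr}(Z_kQ_k)+(K+m)\Gamma_k+o(d). \tag{20}$$

In (11), the $k$th logarithmic term is at most $\operatorname{tr}(\chi_kP_k)$. Since $\psi'(c)=c\sigma^2(c)$, we have $\Psi_k\le\sum w_ec_e^kp_e^k=\operatorname{tr}(C_kP_k)+o(d)$. Summation by parts gives

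$$\sum_km_k\operatorname{tr}(C_kP_k)=\sum_k\operatorname{tr}(D_kL_{k-1})-\operatorname{tr}C_\ell=\sum_k\operatorname{tr}(\chi_kP_k)-\operatorname{tr}C_\ell .$$

By (17), (19) and (20),

$$\mathcal P\le\tfrac12\operatorname{tr}P(C_\ell)-\tfrac12\operatorname{tr}C_\ell+\sum_k\operatorname{tr}(\chi_kP_k)+o(d)\le\mathcal V+Kd/m+o(d).$$

This is at most $\mathcal V+\varepsilon d$ for large $m$ and small $\gamma$. $\square$

**Proof of Theorem 1:** Choose $t_0$ and $\beta$ as in Theorem 2. Take the plan of Theorem 4 and subdivide it as in Theorem 2. By Theorems 2, 4 and 3, with probability at least $1-K'/d^2$, every run satisfies

$$f(x^{(J)})\le-\mathcal V+\varepsilon d\le-\mathcal P+2\varepsilon d\le\min f+3\varepsilon d .$$

The proofs of Theorem 2 and Lemma 1 give two further facts with the same probability bound. The sublevel sets involved in a run lie in $|x|\le R\sqrt d$, and all Hessians are $d^7$-Lipschitz on $|x|\le d$.

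Cubically regularized Newton descent [15, Theorem 1] decreases the function at each iteration. It reaches given tolerances on the gradient and the least Hessian eigenvalue in a number of iterations polynomial in the Lipschitz constant, the initial optimality gap and the inverse tolerances. It therefore produces a run in polynomially many evaluations.

Finally, replace $\varepsilon$ by $\varepsilon/3$, and increase $N_0$ so that $K'/d^2\le1/d$. $\square$

## 6 Anisotropic vs. Isotropic

For the molecule (1), every matrix of the schedule has the form $C'\otimes I_N$. Up to an additive constant, $f_C$ is then obtained by smoothing each pair potential isotropically, with its own variance $c_e(C)$. So the transformation is still computed pair by pair, as in Theorems 5 and 6 of [21]. The only change is that the pair widths need not have the form $\lambda_i^2+\lambda_j^2$.

If all $B_e$ are diagonal, so is the schedule, and the anisotropic transformation of [21] suffices. For symmetric molecules no precomputation is needed.

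**Theorem 5** *In (1), suppose that all $\phi_{ij}$ equal one function $\phi$ satisfying Assumption 2. Suppose also that all edges have the same effective resistance $r=(n-1)/|\mathcal E|\ge1/\kappa$, as holds in an edge-transitive graph with at most $\kappa(n-1)$ edges. Put*

$$c_*=\min\{c\ge0:r\sigma^2(c)\le1\},\qquad a(c)=\frac{\phi'(c)}2-\frac c{2r}+\frac1{\sqrt r}\int_0^c\sigma .$$

*Given $\varepsilon>0$, there is an isotropic schedule, with a bounded number of equally spaced values of $\lambda^2$, such that the following holds for $N\ge N_0(\varepsilon,\kappa,\phi)$. With probability at least $1-1/d$, every run satisfies*

$$-a(c_*)-\varepsilon\le\frac{\min f}d\le\frac{f(x^{(J)})}d\le-a(c_*)+\varepsilon .$$

**Proof:** For $C=(c/r)I$ we have $c_e(C)=c$, $P(C)=\phi'(c)I$ and $S_C[I]=r\sigma^2(c)I$. Up to an additive constant, $f_C$ is the isotropic transformation of [21] with $\lambda^2=c$.

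For the upper bound, take $c_k=kc_*/\ell$ and

$$C_k=(c_k/r)I,\qquad Z_k=I/(\sqrt r\,\sigma(c_k)),\qquad\theta^k\equiv1 .$$

Condition (9) holds with $\theta\equiv1-\beta$ and $W=I/\beta$. The normalized value $\mathcal V/d$ is a Riemann sum tending to $a(c_*)$ as $\ell\to\infty$. Apply Theorem 2, choosing $t_0$ and the subdivisions so that all steps are equal.

This gives a bounded number of steps unless $c_*$ is close to $0$. In that case use $\ell=0$ and $W=2I/\beta$, with $\theta\equiv(1-\beta/2)/\max(1,r\sigma^2(0))$. For sufficiently small $c_*$ this is a $\beta$-plan, and its normalized value $a(0)$ is close to $a(c_*)$.

For the lower bound, run the descent of Theorem 4. All its moves are independent of $e$. So it returns scalar matrices, say $C_k=(c_k/r)I$, and weights $\theta$ independent of $e$. The inequalities $Z_kQ_kZ_k\preceq D_k$ and $Q_k\preceq r\sigma^2(c_k)D_k$ give

$$\operatorname{tr}(Z_kQ_k)\le d\,r^{-1/2}\sigma(c_k)(c_k-c_{k-1}).$$

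Hence $\mathcal V\le d\,a(c_\ell)$. Condition (9) gives $r\sigma^2(c_\ell)\le1+\beta$. Since $a'=-\frac12(\sigma-r^{-1/2})^2$ and $c_*\le K$, we get $a(c_\ell)\le a(c_*)+K\beta^2$. Theorems 3 and 4 complete the proof. $\square$

## 7 Concluding Remarks

Of the three tracing procedures proposed in [21], local optimization alone is the simplest, but it seemed to require a careful choice of the curves to be followed. For the energies studied here that choice is unnecessary. Once the schedule is fixed, any sequence of local minimizers is nearly optimal, whether or not the curves fold or the Hessians become singular.

The result has definite limits. It approximates the minimum energy per variable and does not locate the minimizing conformation. The running time counts evaluations of the transformed functions. The pair potentials in (1) are random functions of the displacement vector, not of its length alone. The effective dimension must be large, so the theorem covers many-body terms in $\mathbf R^3$ but not three-dimensional Lennard-Jones clusters.

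We have also not proved that anisotropy is necessary. It remains open whether, on some inhomogeneous molecule, a run along a fine isotropic schedule can miss the global minimum by an amount proportional to $d$.

## References

[1] R. J. Adler and J. E. Taylor [2007]. *Random Fields and Geometry.* Springer.

[2] A. S. Bandeira, M. T. Boedihardjo and R. van Handel [2023]. *Matrix Concentration Inequalities and Free Probability.* Invent. Math. 234; arXiv:2108.06312.

[3] G. Ben Arous, P. Bourgade and B. McKenna [2024]. *Landscape Complexity Beyond Invariance and the Elastic Manifold.* Comm. Pure Appl. Math. 77.

[4] G. Ben Arous and P. Kivimae [2024, 2026]. *The Free Energy of the Elastic Manifold,* arXiv:2410.19094; *The Larkin Mass and Replica Symmetry Breaking in the Elastic Manifold,* arXiv:2410.22601; *Wandering Exponents and the Free Energy of the High-Dimensional Elastic Polymer,* arXiv:2605.05631.

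[5] Y. V. Fyodorov and H.-J. Sommers [2007]. *Classical Particle in a Box with Random Potential: Exploiting Rotational Symmetry of Replicated Hamiltonian.* Nuclear Phys. B 764.

[6] Y. V. Fyodorov and I. Williams [2007]. *Replica Symmetry Breaking Condition Exposed by Random Matrix Calculation of Landscape Complexity.* J. Stat. Phys. 129.

[7] F. Guerra [2003]. *Broken Replica Symmetry Bounds in the Mean Field Spin Glass Model.* Comm. Math. Phys. 233.

[8] E. Hazan, K. Y. Levy and S. Shalev-Shwartz [2016]. *On Graduated Optimization for Stochastic Non-Convex Problems.* Proc. ICML.

[9] B. Huang and M. Sellke [2023]. *Algorithmic Threshold for Multi-Species Spherical Spin Glasses,* arXiv:2303.12172; *Optimization Algorithms for Multi-Species Spherical Spin Glasses,* arXiv:2308.09672.

[10] B. Huang and M. Sellke [2023]. *Strong Topological Trivialization of Multi-Species Spherical Spin Glasses.* Preprint.

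[11] F. Lehner [1999]. *Computing Norms of Free Operators with Matrix Coefficients.* Amer. J. Math. 121.

[12] M. Mézard and G. Parisi [1991]. *Replica Field Theory for Random Manifolds.* J. Physique I 1.

[13] H. Mobahi and J. W. Fisher III [2015]. *A Theoretical Analysis of Optimization by Gaussian Continuation.* Proc. AAAI.

[14] J. J. Moré and Z. Wu [1997]. *Global Continuation for Distance Geometry Problems.* SIAM J. Optim. 7.

[15] Yu. Nesterov and B. T. Polyak [2006]. *Cubic Regularization of Newton Method and Its Global Performance.* Math. Program. 108.

[16] M. Orešič and D. Shalloway [1994]. *Hierarchical Characterization of Energy Landscapes Using Gaussian Packet States.* J. Chem. Phys. 101.

[17] L. Piela, J. Kostrowicki and H. A. Scheraga [1989]. *The Multiple-Minima Problem in the Conformational Analysis of Molecules.* J. Phys. Chem. 93.

[18] M. Sellke [2021]. *Optimizing Mean Field Spin Glasses with External Field.* arXiv:2105.03506.

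[19] D. Shalloway [1992]. *Application of the Renormalization Group to Deterministic Global Minimization of Molecular Conformation Energy Functions.* J. Global Optim. 2.

[20] E. Subag [2021]. *Following the Ground States of Full-RSB Spherical Spin Glasses.* Comm. Pure Appl. Math. 74; arXiv:1812.04588.

[21] Z. Wu. *The Effective Energy Transformation Scheme as a General Continuation Approach to Global Optimization with Application to Molecular Conformation.* Technical report, Advanced Computing Research Institute, Cornell University.
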